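# Compatibility of projections on submodels in misspecified logistic regression

Claude

*Autonomous unpublished manuscript*

A logistic regression is fitted to each subset of the predictors of a binary model. We determine exactly which collections of Kullback-Leibler projections can arise from a single distribution. The criterion is a convex hull condition, checkable by linear programming, and it shows that convexity of the risk is the only restriction. We also solve the problem for the directions of the projections, and for their active sets, when the true parameter and an arbitrary continuous response function are prescribed. The answer depends on the response function only through whether it is logistic, monotone but not logistic, or not monotone. For instance, in a probit model with $p$ active predictors, all but one of the $p2^{p-1}$ fitted slopes can have the wrong sign, and this is sharp. The number of possible patterns of active sets is $2^{\Theta(2^p)}$, whereas Ruud's condition allows only $2^{O(p^3)}$.

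**Keywords:** misspecification, logistic regression, submodels, active set, Kullback-Leibler projection

*AMS Subject Classification:* Primary 62J12, Secondary 52A41

## 1. Introduction

Let $Y\in\{0,1\}$ depend on a random vector $X=(1,X_1,\dots,X_p)^T$ through
$$P(Y=1|X=x)=q(x^T\beta), \tag{1}$$
where $q:\mathbb R\to(0,1)$. Suppose that the data are analysed with the logistic function $q_L(w)=e^w/(1+e^w)$ in place of $q$. The log-likelihood and the risk are
$$l(b,x,y)=y\,x^Tb-\log(1+e^{x^Tb}),\qquad R(b)=-El(b,X,Y).$$
For $s\subseteq F=\{1,\dots,p\}$, let $V_s$ be the space of vectors in $\mathbb R^{p+1}$ vanishing outside $\{0\}\cup s$. A logistic fit which uses the predictors in $s$ estimates the Kullback-Leibler (KL) projection
$$\beta^*(s)=\operatorname{argmin}_{b\in V_s}R(b). \tag{2}$$
We write $t=\{j\in F:\beta_j\ne0\}$ and $t^*(s)=\{j\in F:\beta^*_j(s)\neq0\}$ for the active sets, leaving the intercept out.

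Kubkowski and Mielniczuk [6] compared $t$ with $t^*(F)$. Their examples show that either set can strictly contain the other, and their Theorem 3.7 makes the two sets disjoint for any uniformly continuous non-logistic $q$. Filtering, stepwise selection and sensitivity analysis, however, compare many submodels on the same population. This suggests the following question.

*Which families $(\beta^*(s))_s$ and $(t^*(s))_s$ can come from one distribution, and what further restrictions arise when $q$ and $\beta$ are given?*

Existing results mostly concern a single fit or a pair of nested fits. Under Ruud's condition of linear regressions, the true and projected slopes are proportional [13, 8]. See [7] for models with several indices and [3] for positivity of the constant. Under this condition, projections on submodels are also proportional to least squares coefficients [6, Proposition 3.11]. Shah and Bühlmann [14] show that an inactive predictor gets a zero coefficient if its regression on the other predictors is linear. For general predictors, Mielniczuk and Teisseyre [9] prove that a monotone dependence cannot be missed altogether, and Owen and Roediger [10] identify the sign of a univariate slope. Cochran's formula [4] links nested linear regressions, and Stanghellini and Doretti [15] give a logistic counterpart for binary mediators. To our knowledge, the joint range of the projections has not been determined.

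Our objective is to determine it. Theorem 3.2 treats the vectors $\beta^*(s)$, including intercepts, together with the ranking of their risks. Theorem 3.6 treats their directions for prescribed $q$ and $\beta$, and Theorem 3.7 treats the active sets. In particular, for monotone non-logistic $q$, the only connection between $t$ and a nontrivial family $(t^*(s))_s$ is the property $t^*(t)\ne\emptyset$ known from [9].

Three ideas we use have precedents in other fields. Convex hull conditions describe the rankings of a finite set which admit a concave utility [11]. Partitions of the subset lattice into intervals describe abstract optimization problems [1], and acyclicity is familiar in that setting. Subpopulations in which omitted variables reveal the response recall the constructions for arbitrary orderings of Bayes errors, a subject begun by Cover and Van Campenhout [2] (see [5, Chapter 32]). The work here lies in producing prescribed minimizers exactly, with the logistic risk and within model (1).

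Section 2 contains preliminaries, Section 3 the main results and Section 4 examples. Section 5 concludes. Two lemmas are proved in the Appendix.

## 2. Preliminaries

A tilde denotes a vector without its zeroth coordinate, so that $x=(1,\tilde x)$ and $\beta=(\beta_0,\tilde\beta)$. Let $\mathbb R^s$ be the space of vectors in $\mathbb R^p$ vanishing outside $s$. We write $1_s$ for the indicator vector of $s$, and $e_j=1_{\{j\}}$.

We assume throughout that $\tilde X$ has a finite nonsingular covariance matrix $\Sigma$ and that $\rho(X)=P(Y=1|X)\in(0,1)$ almost surely. Then $R$ is differentiable and strictly convex. It is bounded below by $E[\min(\rho(X),1-\rho(X))|X^Tb|]$, which is a norm of $b$. Hence $\beta^*(s)$ exists and is the unique solution in $V_s$ of the normal equations
$$EX_j\,(Y-q_L(X^Tb))=0,\qquad j\in\{0\}\cup s. \tag{3}$$
The vector $h(s)=E\tilde X(Y-q_L(X^T\beta^*(s)))$ vanishes on $s$, and $\nabla R(\beta^*(s))=-(0,h(s))$. Strict convexity therefore gives
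$$b\neq\beta^*(s),\quad R(b)\le R(\beta^*(s))\quad\Longrightarrow\quad h(s)^T\tilde b>0. \tag{4}$$

Let $\mathcal S$ be a nonempty family of subsets of $F$. A *table* assigns a vector $b(s)\in V_s$ to each $s\in\mathcal S$. Given a list $b_0,\dots,b_m$ of its distinct entries, let $T_i$ be the union of all $s\in\mathcal S$ with $b(s)=b_i$.

**Definition 2.1** The list is *admissible* if
$$\operatorname{conv}\{\tilde b_{i+1},\dots,\tilde b_m\}\cap\mathbb R^{T_i}=\emptyset,\qquad 0\le i<m. \tag{5}$$
A table is admissible if its distinct entries can be arranged in an admissible list.

By separation, (5) is equivalent to the existence of vectors $h_i\in\mathbb R^p$ such that
$$h_i\text{ vanishes on }T_i,\qquad h_i^T\tilde b_k>0\ \text{ for all }k>i. \tag{6}$$
For given sets $T_i$, this condition involves neither the intercepts nor the lengths of the slope vectors.

Admissibility can be tested greedily. An entry satisfying (5) with respect to all the other entries can be moved to the front of any admissible list without spoiling it. We may therefore remove such entries one at a time, which takes $O(m^2)$ linear programs.

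A *base distribution* is a distribution on $\mathbb R^p$ with full support and finite second moments. A *reweighting* of a distribution $Q$ is a distribution whose density with respect to $Q$ is bounded away from zero and infinity. The next lemma is a standard consequence of separation.

**Lemma 2.2** *Let $Q$ be a distribution with full support on $\Omega=\mathbb R^p$ or $\Omega=\mathbb R^p\times\{0,1\}$. Let $g:\Omega\to\mathbb R^N$ and $r:\Omega\to\mathbb R^n$, $n\geq0$, be continuous and integrable. Suppose that*
$$v^Tg+\lambda^Tr\le0\ \text{ on }\Omega,\qquad \lambda\in[0,\infty)^n,$$
*is possible only for $v=0$, $\lambda=0$. Then, under some reweighting of $Q$, we have $Eg=0$ and all coordinates of $Er$ are positive.*

*Proof.* Consider the set of vectors $\int(g,r)\,\omega\,dQ$, where $\omega$ runs over the measurable positive functions bounded away from zero and infinity. If it meets $\{0\}\times(0,\infty)^n$, we normalize $\omega$ and are done.

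Both sets are convex and invariant under positive scaling. If they are disjoint, some $(v,\lambda)\neq0$ is therefore nonpositive on the first and nonnegative on the second. Then $\lambda\ge0$. Taking $\omega=\varepsilon+I_A$ and letting $\varepsilon\to0$ shows that $v^Tg+\lambda^Tr\le0$ almost everywhere. By continuity this holds everywhere, contrary to the assumption. ∎

## 3. Main results

### 3.1. *General case*

All three theorems below rest on the following lemma.

**Lemma 3.1** *Let $b_0,\dots,b_m$ be an admissible list, $v_i\in V_{T_i}$ and $\lambda_i\ge0$. Suppose that for all $x=(1,\tilde x)$ and $y\in\{0,1\}$*
$$\sum_{i=0}^m x^Tv_i\,\big(y-q_L(x^Tb_i)\big)+\sum_{i=0}^{m-1}\lambda_i\big(l(b_{i+1},x,y)-l(b_i,x,y)\big)\le0. \tag{7}$$
*Then all $v_i$ and $\lambda_i$ are zero.*

*Proof.* Take $h_i$ as in (6) and put $h_m=0$, $\lambda_m=0$. Suppose that $i$ is the smallest index with $(v_i,\lambda_i)\ne0$. In (7), replace $\tilde x$ by $\tilde x+(2y-1)Mh_i$ and let $M\to\infty$.

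The numbers $x^Tv_i$ and $x^Tb_i$ do not change, because $h_i$ vanishes on $T_i$. For $k>i$, the number $(2y-1)x^Tb_k$ tends to $+\infty$ linearly in $M$. Thus $y-q_L(x^Tb_k)$ and $l(b_k,x,y)$ tend to zero exponentially, while $x^Tv_k=O(M)$. In the limit,
$$x^Tv_i\,\big(y-q_L(x^Tb_i)\big)\le\lambda_i\,l(b_i,x,y)\le0 .$$
The factor $y-q_L(x^Tb_i)$ has opposite signs for $y=0$ and $y=1$. Hence $x^Tv_i=0$ for all $x$, so $v_i=0$. Since $l<0$, also $\lambda_i=0$, a contradiction. ∎

**Theorem 3.2** *Let $b_0,\dots,b_m$ be a list of the distinct entries of a table $(b(s))_{s\in\mathcal S}$. The following are equivalent.*

*(a) The list is admissible.*

*(b) For some distribution of $(X,Y)$ we have $\beta^*(s)=b(s)$ for all $s\in\mathcal S$, and $R(b_0)\ge\dots\ge R(b_m)$.*

*(c) For every base distribution $P_0$, statement (b) holds with strict inequalities, with $\tilde X$ following a reweighting of $P_0$, and with $Y$ following a logistic model given $X$.*

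*Proof.* Clearly (c) implies (b). Assume (b). The vector $h(s)$ is the same for all $s$ with $b(s)=b_i$, so it vanishes on $T_i$. By (4) it satisfies (6), which proves (a).

Assume (a). We apply Lemma 2.2 to the product of $P_0$ and the uniform distribution on $\{0,1\}$. The coordinates of $g$ are
$$x_j\big(y-q_L(x^Tb_i)\big),\qquad 0\le i\le m,\quad j\in\{0\}\cup T_i,$$
and those of $r$ are $l(b_{i+1},x,y)-l(b_i,x,y)$ for $i<m$. The required hypothesis is Lemma 3.1. The resulting distribution satisfies our standing assumptions, and its $\tilde X$-marginal is a reweighting of $P_0$. By (3), $\beta^*(s)=b(s)$ for $s\in\mathcal S$, and the risks decrease strictly along the list.

Finally, keep the distribution of $X$ and replace $P(Y=1|X)$ by $q_L(X^T\beta^*(F))$. By (3) this does not change $EXY$, so it does not change the function $R$. ∎

The proof that (b) implies (a) uses only differentiability and strict convexity. Thus any table of restricted minimizers of a differentiable strictly convex function is also a table of logistic projections.

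**Corollary 3.3** *The following can be attained as in Theorem 3.2(c).*

*(i) Any table in which each predictor has nonzero coefficients of one sign in all submodels containing it. The magnitudes and intercepts are arbitrary, and so is the strict ranking of the risks, provided that larger sets beat their proper subsets.*

*(ii) Any prescribed real values $\theta(s)=\beta_p^*(s\cup\{p\})$, $s\subseteq\{1,\dots,p-1\}$.*

*Proof.* (i) By changing the signs of predictors, we may assume that all slopes are positive. List the sets in any order extending inclusion. The vector $1_{F\setminus s}$ satisfies (6) for the entry $b(s)$.

(ii) Take zero intercepts, $\tilde b(s)=1_s$ and $\tilde b(s\cup\{p\})=1_s+\theta(s)e_p$. List the entries by nondecreasing $|s|$, with $b(s\cup\{p\})$ directly after $b(s)$ if the two differ. Put $c_s=1_{\{1,\dots,p-1\}\setminus s}$. Then $c_s$ satisfies (6) for $b(s\cup\{p\})$. If $\theta(s)\ne0$, the vector $c_s+\delta\theta(s)e_p$ satisfies (6) for $b(s)$ when $\delta>0$ is small. ∎

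By (ii), the coefficients of one predictor under the $2^{p-1}$ possible adjustments place no restriction on one another.

### 3.2. *Prescribed response function and parameter*

We now fix a continuous nonconstant $q$ and a vector $\beta$ with $\tilde\beta\neq0$, so that only the distribution of $\tilde X$ is free. We call $q$ *logistic* if $q(w)=q_L(a+cw)$ for some $a,c$. A monotone $q$ will be taken nondecreasing, since otherwise we can pass to $q(-\,\cdot)$ and $-\beta$.

We need two lemmas, whose proofs are in the Appendix.

**Lemma 3.4** *Let $q$ be nondecreasing and not logistic. There are a square integrable variable $W$ with support $\mathbb R$ and a function $\sigma(w)=q_L(\alpha+\eta w)$, $\eta>0$, such that*
$$E\big(q(W)-\sigma(W)\big)=EW\big(q(W)-\sigma(W)\big)=0,$$
*and such that any identity*
$$A(w)q(w)=B(w)+C(w)\sigma(w)+D(w)\sigma'(w),\qquad w\in\mathbb R, \tag{8}$$
*with real affine functions $A,B,C,D$ forces $A\equiv0$.*

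**Lemma 3.5** *Let $q$ not be monotone. There are numbers $w_0$ and $\mu$, with $q-\mu$ taking both signs, which have the following property. For every sufficiently small $c\in\mathbb R^p$ there is a finitely supported random vector $\xi\in\mathbb R^p$ with*
$$E\xi=0,\qquad Eq(w_0+\tilde\beta^T\xi)=\mu,\qquad E\,\xi\, q(w_0+\tilde\beta^T\xi)=c. \tag{9}$$

A *table of directions* assigns to every $s\subseteq F$ a vector $u(s)\in\mathbb R^s$ of length 0 or 1. Its distinct entries $u_i$, the sets $T_i$ and admissibility are defined as before, with $u_i$ in place of $\tilde b_i$. An admissible list must begin with $u_0=u(\emptyset)=0$, so $T_0$ is the union of the submodels with zero slope vector.

The table is *attainable* if, under (1) and for some distribution of $\tilde X$, each $\tilde\beta^*(s)$ is a positive multiple of $u(s)$.

**Theorem 3.6** *A table of directions which is not identically zero is attainable if and only if it is admissible and the following holds.*

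*(i) If $q$ is logistic, then $u(F)=\tilde\beta/\|\tilde\beta\|$.*

*(ii) If $q$ is nondecreasing and not logistic, then*
$$\operatorname{conv}\{\tilde\beta,u_1,\dots,u_m\}\cap\mathbb R^{T_0}=\emptyset. \tag{10}$$

*(iii) If $q$ is not monotone, no further condition is required.*

*Every such table is attained by a reweighting of any given base distribution.*

*Proof. Necessity.* If $u(s)=u(s')$, then $\beta^*(s)$ and $\beta^*(s')$ both lie in $V_{s\cap s'}$, so both equal $\beta^*(s\cap s')$. Thus distinct directions correspond exactly to distinct projections. Listing these by nonincreasing risk, we obtain admissibility from Theorem 3.2. Condition (i) follows from correct specification.

In case (ii), the vector $h=h(\emptyset)=\operatorname{Cov}(\tilde X,Y)$ vanishes on $T_0$, and (4) gives $h^Tu_i>0$ for $i\ge1$. If $U,U'$ are independent copies of $X^T\beta$, then
$$h^T\tilde\beta=\tfrac12E(U-U')(q(U)-q(U'))\ge0 .$$
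Equality would make $q(U)$ constant and all directions zero. Hence $h^T\tilde\beta>0$, and (10) follows.

*Sufficiency: reductions.* We may replace $\beta$ by $(w_0,K\tilde\beta)$ for any $w_0\in\mathbb R$ and $K>0$. Indeed, if $\tilde X$ works for the latter parameter and $\tilde\beta^Tz=w_0-\beta_0$, then $K\tilde X+z$ works for $\beta$. This transformation preserves directions, base distributions and the relation of reweighting. Case (i) now follows by applying Theorem 3.2(c) to $b(s)=(0,u(s))$.

In the other two cases we shall choose vectors $b_i$, with $\tilde b_i$ a positive multiple of $u_i$, for which
$$G(x):=\sum_{i=0}^m x^Tv_i\,\big(q(x^T\beta)-q_L(x^Tb_i)\big)\le0\ \text{ for all }x=(1,\tilde x),\qquad v_i\in V_{T_i}, \tag{11}$$
implies that all $v_i$ vanish. Lemma 2.2, with $\Omega=\mathbb R^p$ and $n=0$, then gives a reweighting under which all the required normal equations hold.

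Put $d=\sum_iv_i=(d_0,\tilde d)$. If $d=0$, we can replace $q(x^T\beta)$ by $y$ without changing $G$, and Lemma 3.1 shows that all $v_i$ vanish. So the task is to prove that $d=0$.

*Case (ii).* Take $\beta_0=0$. By (10), there is a vector $h$ vanishing on $T_0$ with $h^T\tilde\beta=1$ and $h^Tu_i>0$ for $i\ge1$. Rescale these $u_i$ so that $h^Tu_i=1$. With the notation of Lemma 3.4 and $\mu=Eq(W)$, set
$$b_0=(q_L^{-1}(\mu),0),\qquad b_i=(\alpha,\eta u_i)\quad(i\ge1).$$
Assume (11), and consider the line $x_w=(1,wh)$. On it, $x_w^T\beta=w$ and $x_w^Tb_i=\alpha+\eta w$ for $i\ge1$, so
$$G(x_w)=x_w^Tv_0\,(q(w)-\mu)+\sum_{i\ge1}x_w^Tv_i\,(q(w)-\sigma(w)).$$
Here $x_w^Tv_0$ is constant, as $h$ vanishes on $T_0$, and the other functions $x_w^Tv_i$ are affine in $w$. Therefore $EG(x_W)=0$.

Since $G$ is continuous and nonpositive and $W$ has full support, $G(x_w)=0$ for every $w$. This is an identity of the form (8) with $A(w)=x_w^Td$. Consequently $d_0=0$ and $h^T\tilde d=0$.

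Next let $z^T\tilde\beta=0$. The function $\varepsilon\mapsto G(1,wh+\varepsilon z)$ is differentiable, because the argument of $q$ does not change, and it has a maximum at zero. Setting its derivative to zero gives
$$(z^T\tilde d)\,q(w)=\mu\,z^T\tilde v_0+\sigma(w)\sum_{i\ge1}z^T\tilde v_i+\sigma'(w)\sum_{i\ge1}(x_w^Tv_i)(z^Tu_i).$$
This is again of the form (8), so $z^T\tilde d=0$. The vector $h$ and the orthogonal complement of $\tilde\beta$ span $\mathbb R^p$. Hence $d=0$.

*Case (iii).* Take $w_0,\mu$ from Lemma 3.5, and put $\alpha=q_L^{-1}(\mu)$ and $b_i=(\alpha,u_i)$ for all $i$. We claim that the desired implication holds for the parameter $(w_0,K\tilde\beta)$ with some positive integer $K$.

Otherwise, for every $K$ there are vectors $v_i^K\in V_{T_i}$ with $\sum_i\|v_i^K\|=1$ whose function $G_K$ is nonpositive. Along a subsequence, $v_i^K\to v_i$ and $d^K=\sum_iv_i^K\to d$. For fixed $\xi\in\mathbb R^p$, Taylor expansion of $q_L$ gives
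$$G_K(1,\xi/K)=\Big(d_0^K+\frac{\xi^T\tilde d^K}{K}\Big)\big(q(w_0+\tilde\beta^T\xi)-\mu\big)-\frac{q_L'(\alpha)}{K}\sum_iv^K_{i0}\,u_i^T\xi+O(K^{-2}), \tag{12}$$
where $v_{i0}^K$ is the zeroth coordinate of $v_i^K$.

Letting $K\to\infty$ shows that $d_0(q(w)-\mu)\le0$ for all $w$, so $d_0=0$. Averaging (12) over the vector $\xi$ in (9) and multiplying by $K$ gives $c^T\tilde d^K+O(K^{-1})\le0$. Thus $c^T\tilde d\le0$ for all small $c$, so $\tilde d=0$.

Since $q$ is bounded and $d^K\to0$, for each fixed $x$ we obtain
$$0\ge\lim G_K(x)=-\sum_ix^Tv_i\,q_L(x^Tb_i)=\sum_ix^Tv_i\,\big(y-q_L(x^Tb_i)\big),\qquad y=0,1.$$
Lemma 3.1 gives $v_i=0$ for all $i$, contradicting $\sum_i\|v_i\|=1$. ∎

### 3.3. *Active sets*

Write $[B,T]=\{s:B\subseteq s\subseteq T\}$. We call a map $\tau:2^F\to2^F$ *acyclic* if $2^F$ can be partitioned into nonempty intervals $[B_0,T_0],\dots,[B_m,T_m]$ so that
$$\tau(s)=B_i\ \text{ for } s\in[B_i,T_i],\qquad B_k\not\subseteq T_i\ \text{ for }k>i. \tag{13}$$

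**Theorem 3.7** *Let $q$ be continuous and nonconstant, let $\tilde\beta\neq0$, and let $\tau$ not be identically empty. There is a distribution of $\tilde X$ for which model (1) gives $t^*(s)=\tau(s)$ for all $s\subseteq F$ if and only if $\tau$ is acyclic and the following holds.*

*(i) If $q$ is logistic, then $\tau(F)=t$.*

*(ii) If $q$ is monotone and not logistic, then $\tau(t)\ne\emptyset$.*

*(iii) If $q$ is not monotone, no further condition is required.*

*The distribution can be taken to be a reweighting of any base distribution.*

*Proof.* List the distinct projections $b_i$ by nonincreasing risk, and let $B_i$ be the support of $\tilde b_i$. By (3), $\beta^*(s)=b_i$ exactly when $s\in[B_i,T_i]$. Condition (5) gives $B_k\not\subseteq T_i$ for $k>i$. Condition (i) is clear. In case (ii), $\tau(t)=\emptyset$ would give $\tilde\beta\in\mathbb R^{T_0}$, contrary to (10).

Conversely, assume (13). Put $\gamma_j=\beta_j$ for $j\in t$ and $\gamma_j=1$ for $j\in F\setminus t$. On $[B_i,T_i]$, let $u(s)$ be the direction of $a_i=\sum_{j\in B_i}\gamma_je_j$. With $h_i=\sum_{j\in F\setminus T_i}\gamma_je_j$ we have
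$$h_i^Ta_k=\sum_{j\in B_k\setminus T_i}\gamma_j^2>0\qquad(k>i),$$
so this table of directions is admissible.

If $\tau(F)=t$, then $u(F)$ is the direction of $\tilde\beta$. If $\tau(t)\neq\emptyset$, then $t\not\subseteq T_0$, because (13) forces $B_0=\emptyset$. In that case $h_0^T\tilde\beta>0$ and (10) holds. Theorem 3.6 completes the proof. ∎

For example, fix a nonempty $A\subseteq F$. Put $\tau(s)=A$ if $s\supseteq A$ and $\tau(s)=s$ otherwise. This map is acyclic: list the sets not containing $A$ by size and put $[A,F]$ last. So for every continuous non-logistic $q$ and every $\beta$ with $\tilde\beta\ne0$, the set $t^*(F)$ can be any nonempty subset of $F$. This special case contains Theorem 3.7 of [6].

### 3.4. *Ruud's condition and its perturbations*

Here Ruud's condition means that $E(\tilde X|\tilde X^T\gamma)$ is affine in $\tilde X^T\gamma$ for every $\gamma\in\mathbb R^p$. It holds for normal and other elliptical distributions.

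**Proposition 3.8** *There are at most $4^{2^p}$ acyclic maps. At most $2^{O(p^3)}$ of them occur as $s\mapsto t^*(s)$ under Ruud's condition.*

*Proof.* The unordered families $\{B_i\}$ and $\{T_i\}$ determine an acyclic map. Indeed, if a permutation $\kappa$ satisfies $B_k\subseteq T_{\kappa(k)}$ for all $k$, then (13) gives $k\le\kappa(k)$ for all $k$, so $\kappa$ is the identity. This proves the first bound.

For the second we use the argument of [6, Proposition 3.11]. Under Ruud's condition, for bounded $f$ and $\gamma\neq0$,
$$\operatorname{Cov}(\tilde X,f(\tilde X^T\gamma))=\frac{\operatorname{Cov}(\tilde X^T\gamma,f(\tilde X^T\gamma))}{\gamma^T\Sigma\gamma}\,\Sigma\gamma. \tag{14}$$
Together with (3), this shows that the slopes of $\beta^*(s)$ form a positive multiple of $\Sigma_{ss}^{-1}\operatorname{Cov}(\tilde X_s,Y)$.

By Cramer's rule, all sets $t^*(s)$ are determined by which of $n=p2^{p-1}$ polynomials vanish. These have degree at most $p$ in the $N=p(p+3)/2$ covariances. By [12], such a system has at most $\binom{np+N}{N}$ zero patterns, and this number is $2^{O(p^3)}$. ∎

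The reweightings in the preceding theorems may be far from the base distribution. Doubly exponentially many patterns nevertheless occur arbitrarily close to independent normal predictors.

**Proposition 3.9** *Let $q$ be continuous, nondecreasing and not logistic, let $p\ge2$, and let $t=\{1,\dots,p-1\}$. For any $\theta:2^t\to\{-1,0,1\}$ and $\varepsilon\in(0,1)$ there is a density of $\tilde X$, whose ratio to the standard normal density lies in $[1-\varepsilon,1+\varepsilon]$, such that*
$$\operatorname{sign}\beta_p^*(s\cup\{p\})=\theta(s)\qquad\text{for all }s\subseteq t .$$

*Proof.* Let $Z=(X_1,\dots,X_{p-1})^T$ be standard normal and put $W=X^T\beta$. For $s\subseteq t$, the functions $f_s(Z)=q_L(X^T\beta^*(s))$ do not depend on how $X_p$ is chosen. By (14), $\tilde\beta^*(s)$ is a positive multiple of the restriction of $\tilde\beta$ to $s$. In particular, $f_t=\sigma(W)$ for an increasing logistic function $\sigma$.

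The $f_s$ are linearly independent. In a nontrivial relation, choose a maximal $s$ with a nonzero coefficient and apply $\prod_{j\in s}\partial_j$. Only the term indexed by $s$ survives, which is impossible.

The residuals $r_s=q(W)-f_s$ are also linearly independent. Suppose that $\sum c_sr_s=0$. If $\sum c_s=0$, all $c_s$ vanish by the previous paragraph. Otherwise normalize so that $\sum c_s=1$. Then $q(W)=\sum c_sf_s$, so $q$ is smooth. Applying $\partial_1\cdots\partial_{p-1}$ shows that $q-c_t\sigma$ is a polynomial, and being bounded it is constant. The normal equations give
$$\operatorname{Cov}(W,q(W))=\operatorname{Cov}(W,\sigma(W))>0,\qquad Eq(W)=E\sigma(W).$$
Hence $c_t=1$ and $q=\sigma$, a contradiction.

The Gram matrix of the residuals is therefore invertible. Choose a linear combination $k(Z)$ of them with $Ekr_s=\theta(s)$ for all $s\subseteq t$. This function is bounded. With $\phi$ the standard normal density and $\delta>0$ small, give $X_p$ the conditional density
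$$\phi(x)\big(1+\delta k(Z)\tanh x\big).$$
The $p$th coordinate of $h(s)$ is then $\delta\theta(s)\int x\tanh(x)\phi(x)\,dx$. If it is zero, (3) gives $\beta^*(s\cup\{p\})=\beta^*(s)$. Otherwise these projections differ, and (4) shows that $\beta_p^*(s\cup\{p\})$ has the sign of $\theta(s)$. ∎

Taking $\theta$ with values in $\{0,1\}$, we conclude that the number of possible maps $s\mapsto t^*(s)$ lies between $2^{2^{p-1}}$ and $4^{2^p}$.

## 4. Examples

*Example 4.1 (a single correct sign).* Let $q$ be the probit response function and $\tilde\beta=1_F$, with $p\ge2$. For every distribution of the predictors, $\sum_j\operatorname{Cov}(X_j,Y)>0$. By (4), at least one univariate slope is positive.

All the other slopes in all submodels can be negative. Up to normalization, take
$$u(\{1\})=e_1,\qquad u(s)=-1_{s\setminus\{1\}}-\frac{I\{1\in s\}}{2p}\,e_1\quad\text{for }s\ne\emptyset,\{1\}.$$
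List the sets by size, with $\{1\}$ directly after $\emptyset$. For $s\neq\emptyset$, the vector $-1_{F\setminus s}$ satisfies (6). The vector $h_0=(p,-1,\dots,-1)^T$ has a positive inner product with $\tilde\beta$ and with every nonzero $u(s)$. Theorem 3.6(ii) gives a distribution for which exactly one of the $p2^{p-1}$ slopes has the correct sign.

*Example 4.2 (an impossible cycle).* Let $p=3$ and suppose that all univariate slopes are positive. If $R(\beta^*(\{2\}))\le R(\beta^*(\{1\}))$, then (4) makes the second coordinate of $h(\{1\})$ positive. A second use of (4) gives $\beta_2^*(\{1,2\})>0$.

Thus adjustment for $X_1$ can remove or reverse the slope of $X_2$ only if $X_1$ alone has strictly smaller risk than $X_2$ alone. It cannot happen that $X_1$ does this to $X_2$, $X_2$ to $X_3$, and $X_3$ to $X_1$. In particular, the interval partition
$$[\emptyset,\emptyset],\quad[\{1\},\{1,2\}],\quad[\{2\},\{2,3\}],\quad[\{3\},\{1,3\}],\quad[F,F]$$
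never occurs, so the ordering requirement in (13) is needed.

*Example 4.3 (a pattern excluded by Ruud's condition).* For $p=3$ consider
$$[\emptyset,\{3\}],\quad[\{1\},\{1,3\}],\quad[\{2\},\{2,3\}],\quad[\{1,2\},\{1,2\}],\quad[F,F].$$
Here $X_3$ is active only in the full model. The list satisfies (13), so this pattern is attainable in any probit model with $t\not\subseteq\{3\}$.

Under Ruud's condition, the active sets are those of least squares. The first interval then gives $\operatorname{Cov}(X_3,Y)=0$, and the next two give $\operatorname{Cov}(X_3,X_1)=\operatorname{Cov}(X_3,X_2)=0$. This forces $X_3$ to be inactive in the full model as well.

## 5. Conclusion

A table of coefficients consists of KL projections of one binary model exactly when it is admissible. For directions and active sets, prescribing a monotone non-logistic response function and its parameter adds the single restriction (10). Prescribing a non-monotone response function adds none. Any stronger general guarantee about signs or active sets across submodels must therefore use assumptions on the predictors, and the class of predictors allowed cannot contain all reweightings of a base distribution.

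Several questions remain. Our proofs do not bound the density ratio needed to attain a given table. For prescribed non-logistic $q$, we have characterized the directions of the projections but not their lengths. It would also be useful to know which acyclic maps occur for binary or for log-concave predictors.

## 6. Appendix

Both proofs use the fact that $1,w,q(w),wq(w)$ are linearly independent. Otherwise $q$ would be a ratio of affine functions, and a bounded continuous ratio of this kind on $\mathbb R$ is constant.

*Proof of Lemma 3.4.* Call a pair $(\alpha,\eta)$ with $\eta>0$ *exceptional* if (8) holds with some $A\not\equiv0$. By the fact just noted, $C$ and $D$ cannot then both vanish identically.

The function $\sigma$ has simple poles, and $\sigma'$ has double poles, exactly at the points
$$\frac{-\alpha+(2k+1)\pi\mathrm i}{\eta},\qquad k\in\mathbb Z .$$
A nonzero real affine function has no non-real zero. Hence (8) extends $q$ to a meromorphic function whose non-real poles are exactly these points. The extension is unique and the points determine $(\alpha,\eta)$, so there is at most one exceptional pair.

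For any square integrable $W$ with support $\mathbb R$, the KL projection $(\alpha,\eta)$ of the model $P(Y=1|W)=q(W)$ satisfies the two required equations. Moreover $\eta>0$, because
$$\operatorname{Cov}(W,\sigma(W))=\operatorname{Cov}(W,q(W))>0 .$$
Start with a standard normal $W$. If its pair is exceptional, choose $w_1$ with $q(w_1)\ne\sigma(w_1)$, which is possible since $q$ is not logistic. Mix the normal distribution in equal proportions with the point mass at $w_1$. The old pair no longer satisfies the first equation, so the new pair is different and is not exceptional. ∎

*Proof of Lemma 3.5.* Choose a finite set $S\subset\mathbb R$ on which $1,w,q(w),wq(w)$ are linearly independent. Enlarge it to contain a pair of points on which $q$ strictly increases and a pair on which it strictly decreases.

Among distributions of $W$ on $S$ with all masses positive, $\operatorname{Cov}(W,q(W))$ takes both signs. By continuity it vanishes for one of them. For that distribution put $w_0=EW$ and $\mu=Eq(W)$. Since $q$ is not constant on $S$, the function $q-\mu$ takes both signs.

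By linear independence, we can perturb the masses so that the total mass, $EW$ and $Eq(W)$ stay fixed, while $E(W-w_0)q(W)$ takes any sufficiently small value. Choose the value $\tilde\beta^Tc$, keeping all masses positive. With $a=\tilde\beta/\|\tilde\beta\|^2$, set
$$\xi=(W-w_0)\,a+\frac{q(W)-\mu}{\operatorname{Var}q(W)}\,\big(c-(\tilde\beta^Tc)\,a\big).$$
Then $w_0+\tilde\beta^T\xi=W$ and $E\xi=0$, while
$$E\,\xi\, q(W)=(\tilde\beta^Tc)\,a+c-(\tilde\beta^Tc)\,a=c .$$
This proves (9). ∎
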